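# Global parameter orthogonality with empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plugging in an estimate of the nuisance parameter preserves the chi-squared limit of the empirical likelihood (EL) ratio when the parameters are orthogonal. We ask which estimating equations make them orthogonal at every distribution. We consider $r$ estimating functions that are smooth in the parameter and identify it locally, and whose range is connected and not covered by finitely many hyperplanes. We show that, near each point of a dense open set, one parameter block must enter only through an EL Lagrange multiplier. If the functions satisfy no polynomial identity of degree at most $r+1$, orthogonality is equivalent to an exact local factorization of the EL in every sample. For two equations in two parameters, under a stronger continuity condition, we give the complete local list. It consists of the factorizing family, a family of Möbius transformations, and a family built on the group law of a plane cubic.

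## 1 Introduction

Empirical likelihood (EL) with general estimating equations usually removes nuisance parameters by profiling [16, 17]. Kim [12] connects the EL with parametric likelihood through the sub-family of distributions with masses $1/[n\{1+\lambda^\top m(z_i,\theta)\}]$, and uses this connection to carry over the parameter orthogonality of Cox and Reid [7]. Under orthogonality the conditional EL, which holds the nuisance parameter at its estimate, agrees with the profile EL to first order.

At any one distribution a linear change of the nuisance parameter gives orthogonality. The change depends on the distribution and has to be estimated. In a parametric model with a scalar parameter of interest one can do better, since the differential equation of [7] yields, locally, a parameterization that is orthogonal whatever the truth is. The EL counterpart is a parameterization, fixed in advance, that is orthogonal at every distribution. The one example in [12] is an ANOVA design in which the two blocks are estimated from disjoint groups. We ask what happens when the observations cannot be separated in this way.

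The answer is given by the sub-family itself. Under Conditions 1 and 2 below, and near each point of a dense open set, the estimating functions must be equivalent to $h/(1+\lambda^\top h)$, where one of the two blocks appears only in $\lambda$ (Theorem 1). If they satisfy no polynomial identity of degree at most $r+1$, the EL then factorizes exactly (Theorem 2). Orthogonality, a first-order asymptotic property, thus forces the conditional and profile EL to coincide locally in every finite sample. Nothing similar holds for parametric likelihoods, as the normal mean and variance show. The polynomial exceptions do occur, and for $r=2$ we determine all of them under Condition 4 (Theorem 3).

The closest earlier result is that of Qin and Lawless [17], who showed that in a correctly specified model the EL estimator and its Lagrange multiplier are asymptotically uncorrelated. Theorems 1 and 2 may be read as converses. In exponential families, orthogonal mixed parameterizations and factorizations (cuts) are studied in [2, 3]. Orthogonality for estimating functions is treated in [11, 14], plug-in EL in [9], and orthogonality under a misspecified nuisance component in [4]. The mean is orthogonal to an infinite-dimensional nuisance parameter in the exponential tilt model [10]. Neyman orthogonalization (see [6] for a recent account) modifies the moment function and leaves the parameterization alone. To our knowledge, the finite systems that are orthogonal at all distributions have not been characterized before.

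Section 2 gives the general structure theorem and Section 3 discusses factorization. Section 4 treats two equations in two parameters. Section 5 gives impossibility results for means and M-type regression. Proofs are in the appendix. Throughout, *smooth* means $C^\infty$, a *box* is a product of open intervals, $\partial_a$ is the derivative in $\theta$ along the direction $a$, and $ch(A)$ is the convex hull of $A$.

## 2 Global orthogonality and Lagrange multipliers

Let $\mathcal Z$ be the sample space. Let $\theta=(\theta_1,\theta_2)$ range over an open set $\Theta\subset\mathbb R^{p_1}\times\mathbb R^{p_2}$, where $p_1,p_2\ge1$ and $p=p_1+p_2$, and let $m(z,\theta)\in\mathbb R^r$ with $r\ge p$. The EL of a sample $z_1,\dots,z_n$ is

$$L_E(\theta)=\max\Big\{\prod p_i \;\Big|\; \sum p_i\,m(z_i,\theta)=0,\ \sum p_i=1,\ p_i\ge0\Big\},$$

with $L_E(\theta)=0$ if the constraints cannot be met. Write

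$$J_F=E_F(\partial m/\partial\theta^\top),\qquad \Sigma_F=E_F(mm^\top),\qquad \mathcal I_F=J_F^\top\Sigma_F^{-1}J_F .$$

Let $\mathcal P_\theta$ be the set of distributions $F$ such that, at $\theta$, these moments exist, $E_Fm=0$ and $\Sigma_F$ is nonsingular. In population form, the orthogonality of [12] is

$$(\mathcal I_F)_{(12)}=0. \tag{1}$$

We call $\theta_1$ and $\theta_2$ **globally orthogonal** if (1) holds for all $\theta\in\Theta$ and all $F\in\mathcal P_\theta$.

This is what distribution-free calibration of the conditional EL requires. Under the usual regularity conditions, the conditional EL ratio statistic for $\theta_2$ converges to a weighted sum of $\chi^2_1$ variables [9, 12]. The weights are the eigenvalues of $(\mathcal I_F)_{(22)}(\mathcal I_F^{-1})_{(22)}$, and they all equal one exactly when (1) holds.

Nothing is gained by requiring (1) only near a given $F_0\in\mathcal P_\theta$. Along $(1-\epsilon)F_0+\epsilon F_1$, the entries of $\det(\Sigma_F)\,\mathcal I_F$ are polynomials in $\epsilon$ of degree at most $r+1$. So if (1) fails at some $F_1\in\mathcal P_\theta$, it fails for all but at most $r+1$ values of $\epsilon$.

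**Condition 1** *For each $z$, $m(z,\cdot)$ is smooth. For each $\theta$, there is an $F\in\mathcal P_\theta$ for which $J_F$ has rank $p$.*

**Condition 2** *For each $\theta$, the range $\mathcal R_\theta=\{m(z,\theta):z\in\mathcal Z\}$ is connected and is not contained in a finite union of affine hyperplanes.*

The second part of Condition 2 holds if, under some distribution, no nonzero linear combination of the components of $m$ has an atom. It excludes the ANOVA example.

Let $M_\theta$ be the $r$-dimensional space of functions on $\mathcal Z$ spanned by the components of $m(\cdot,\theta)$. Both $L_E$ and $\mathcal I_F$ depend on $m$ only through these spaces. Our analysis rests on the following algebraic fact.

**Lemma 1** *Assume Conditions 1 and 2 and fix $\theta$. Let $\mathcal S$ be the linear space of finite sums $\sum\nu_iy_iy_i^\top$ with $y_i\in\mathcal R_\theta$, $\nu_i\in\mathbb R$ and $\sum\nu_iy_i=0$. Then the determinant, as a polynomial on $\mathcal S$, is irreducible over $\mathbb R$.*

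Call $a\in\mathbb R^p$ a **multiplier direction** at $\theta$ if there are a matrix $A$ and a vector $c$ such that

$$\partial_am=Am-(c^\top m)\,m\qquad\text{for all } z. \tag{2}$$

**Lemma 2** *Assume Conditions 1 and 2, and fix $\theta$ and $a,b\in\mathbb R^p$.*

*(i) If $a^\top\mathcal I_Fb=0$ for all $F\in\mathcal P_\theta$, then $a$ or $b$ is a multiplier direction.*

*(ii) If (2) holds, then $a^\top\mathcal I_Fb=0$ for all $F\in\mathcal P_\theta$ if and only if $c^\top\partial_bm\in M_\theta$.*

Equation (2) is of Riccati type, and integrating it gives the main result.

**Theorem 1** *Assume Conditions 1 and 2. Then $\theta_1$ and $\theta_2$ are globally orthogonal if and only if each point of a dense open subset of $\Theta$ lies in a box on which, possibly after interchanging the blocks,*

$$m(z,\theta)=B(\theta)\,\frac{h(z,\theta_2)}{f(z,\theta)},\qquad f(z,\theta)=1+\lambda(\theta)^\top h(z,\theta_2)>0, \tag{3}$$

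*with $B$ invertible and $B,\lambda,h$ smooth in the parameter, and*

$$\text{every entry of }\ \partial^2\log f/\partial\theta_1\partial\theta_2^\top\ \text{ belongs to } M_\theta. \tag{4}$$

*On such a box, for every sample,*

$$L_E(\theta)=L_E^h(\theta_2)\prod_{i=1}^n f(z_i,\theta), \tag{5}$$

*where $L_E^h$ is the EL based on $h$. If $\Theta$ is a box and each $m(z,\cdot)$ is real analytic, the box can be taken to be $\Theta$.*

**Remark 1** The equation $\sum h/(1+\lambda^\top h)=0$ is the one that defines the Lagrange multiplier in [12, 17], and the product in (5) is Mykland's dual likelihood [15]. If $E_Gh=0$, then $f\,dG$ is a probability distribution. Hence the conditional EL of $\theta_1$ given $\theta_2$ is exactly a parametric likelihood.

**Remark 2** The second part of Condition 2 cannot be dropped. The means of two disjoint groups are globally orthogonal, and (2) holds for no $a\neq0$. Connectedness is needed in Lemma 1: the functions $1/(z-\theta_j)$, on a subset of the line with a gap around each $\theta_j$, have diagonal $\Sigma_F$. We do not know whether it is needed in Theorem 1.

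## 3 Exact factorization of the empirical likelihood

We say that the EL *factorizes* on a box if, for every sample, $L_E(\theta)=L_1(\theta_1)L_2(\theta_2)$ there. The conditional and profile EL ratios computed over that box are then identical whenever they are defined, whatever value is plugged in for the nuisance parameter.

**Condition 3** *For each $\theta$ in a dense subset of $\Theta$, no nonzero polynomial of degree at most $r+1$ vanishes on $\mathcal R_\theta\cup\{0\}$.*

This holds, for example, if the ranges have interior points.

**Theorem 2** *Assume Conditions 1 and 2, and consider the following statements.*

*(a) $\theta_1$ and $\theta_2$ are globally orthogonal.*

*(b) Each point of a dense open subset of $\Theta$ lies in a box on which the EL factorizes.*

*(c) Each point of a dense open subset of $\Theta$ lies in a box on which, possibly after interchanging the blocks, (3) holds in the special form*

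$$m(z,\theta)=\frac{B(\theta)}{1+\lambda(\theta_1)^\top g(z)}\begin{pmatrix}g(z)\\ h_0(z,\theta_2)\end{pmatrix}. \tag{6}$$

*Then (b) and (c) are equivalent and imply (a). Under Condition 3 all three are equivalent. If $r=p$, then $g$ in (6) has dimension $p_1$ and $\theta_1\mapsto\lambda(\theta_1)$ is a local diffeomorphism.*

**Remark 3** When $r=p$, the block $\theta_1$ in (6) is, up to reparameterization, the Lagrange multiplier for the constraint $Eg=0$, which need not be true. The block $\theta_2$ solves $Eh_0=0$ under the resulting EL weights. Systems of this kind are used to impose auxiliary information by weighting [8]. Theorem 2 says that under Conditions 1–3 they are, locally, the only globally orthogonal ones.

## 4 Two equations in two parameters

We now drop Condition 3, take $r=2$ and $p_1=p_2=1$, and strengthen Condition 2 as follows.

**Condition 4** *$\mathcal Z$ is a connected topological space. For each $\theta$, $m(\cdot,\theta)$ is continuous, and no nonzero element of $M_\theta$ is constant on a nonempty open set.*

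This implies Condition 2, because finitely many closed nowhere dense sets cannot cover $\mathcal Z$.

By a *cubic* we mean a real projective plane cubic $C$ that is irreducible over $\mathbb C$, possibly singular. For distinct smooth real points $P$ and $Q$, let $\mathcal L(2P+Q)$ be the three-dimensional space of real rational functions on $C$ that have at most a double pole at $P$, at most a simple pole at $Q$, and are regular elsewhere. The divisor class of $2P+Q$ corresponds to the sum $P+P+Q$ in the group of smooth points of $C$.

**Theorem 3** *Let $r=2$ and $p_1=p_2=1$, and assume Conditions 1 and 4. The two parameters are globally orthogonal if and only if, near each point of a dense open subset of $\Theta$, they can be ordered and separately reparameterized as $(t,s)$ so that one of the following holds.*

*(I) $M_\theta$ is spanned by $g(z)/\{1+tg(z)\}$ and $h_0(z,s)/\{1+tg(z)\}$, with $1+tg>0$.*

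*(II) $M_\theta$ is spanned by $w$ and $w^2-1$, where*

$$w=\tan\{x(z,s)-t\},\qquad \partial_sx=c_1(s)\cos2x+c_2(s)\sin2x,\qquad (c_1,c_2)\ne(0,0).$$

*(III) There are a cubic $C$, a real point $O\in C$ and a map $x$ from $\mathcal Z$ to the real points of $C$ such that*

$$M_\theta=\{\phi\circ x:\ \phi\in\mathcal L(2P+Q),\ \phi(O)=0\}.$$

*Here $P$ and $Q$ are distinct smooth real points outside $x(\mathcal Z)\cup\{O\}$, the point $Q$ depends only on $t$, and the class of $2P+Q$ depends only on $s$.*

*All dependence on $(t,s)$ is smooth. The EL factorizes in case (I), and factorizes on no box in cases (II) and (III).*

In case (II) the observation is brought to mean zero and variance one by a Möbius transformation. The choice $x=\arctan(sz)$ and $\tau=\tan t$ gives

$$w=\frac{sz-\tau}{1+\tau sz},\qquad Ew=0,\quad Ew^2=1,$$

with $z\in(-2,2)$ and $(\tau,s)$ near $(0,1)$. These location-like and scale-like parameters are globally orthogonal. Corollary 1 below shows that no reparameterization of the ordinary mean and variance is.

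The cuspidal cubic, whose group law is addition, gives an elementary instance of (III):

$$m(z,t,s)=\frac{1}{(t-z)(2z+t-s)^2}\begin{pmatrix}z\\ z^3-sz^2\end{pmatrix},\qquad |z|<1,\ t>3,\ |s|<1 .$$

This can be checked directly from Theorem 1. Put $Q=t$, $P=(s-t)/2$ and $h=(z,z^3-sz^2)^\top$. Since $2P+Q=s$, the polynomial $f=(1-z/Q)(1-z/P)^2$ has the form $1+\lambda^\top h$. Moreover $f\,\partial_t\partial_s\log f=-(z/Q+\lambda^\top h)/(2P^2)$, which is (4).

**Remark 4** Every cubic, and so every real elliptic curve, occurs in (III). Let $O$ be a smooth real point and the origin of the group law, and let $\mathcal Z$ be a short arc around $O$. In a local additive coordinate put $t=Q$ and $s=2P+Q$, with $P$ and $Q$ away from the arc. At $s=0$ the range is an arc with an inflection at $0$, so $0$ is interior to its convex hull. This persists for nearby $s$, and hence $\mathcal P_\theta$ is nonempty. The two columns of $J_F$ are orthogonal with respect to $\Sigma_F^{-1}$. The first is never zero, and the second is nonzero for some $F$ because $\partial_sm$ has a triple pole. Thus Conditions 1 and 4 hold.

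## 5 Means and M-type regression

The first corollary rules out every reparameterization of two familiar systems.

**Corollary 1** *Assume Conditions 1 and 2, and suppose that either*

*(i) $m(z,\theta)=T(z)-\mu(\theta)$, or*

*(ii) $z=(y,x)\in\mathbb R\times\mathcal X$ and $m(z,\theta)=x\,\psi(y-x^\top\theta)$, where $\psi$ is smooth, $\psi(0)=0$ and $\psi'(0)\ne0$.*

*Then no smooth reparameterization of a nonempty open subset of $\Theta$ has two globally orthogonal blocks.*

In (ii), Condition 2 holds whenever $\mathcal X$ is not contained in finitely many proper linear subspaces. For such designs in the correlation model of [12], an orthogonalizing transformation has to depend on the distribution.

One might hope to make a mean orthogonal by enlarging the nuisance parameter. An infinite-dimensional enlargement does this [10], but no finite just-determined one satisfying our conditions does.

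**Corollary 2** *Assume Conditions 1 and 2 with $r=p$. Suppose that $\theta_2$ is a vector of means, in the sense that the components of $T(z)-\theta_2$ belong to $M_\theta$ for all $\theta$. Then $\theta_1$ and $\theta_2$ are not globally orthogonal, whatever the dimension and definition of $\theta_1$.*

## 6 Appendix

A *section* is a function $k(z,\theta)$ that is smooth in $\theta$ and lies in $M_\theta$ for each $\theta$. The coefficients in $k=c(\theta)^\top m$ are smooth, because locally they are determined by the values of $k$ at $r$ fixed points. Thus $\partial_bk-c^\top\partial_bm\in M_\theta$. Let $\mathcal N_\theta$ be the space of finitely supported signed measures $\nu$ with $\nu m=0$, where $\nu m=\int m\,d\nu$.

### 6.1 Proofs for the results in Section 2

**Lemma A.1** *Assume Condition 1.*

*(i) The point $0$ is interior to $ch(\mathcal R_\theta)$. Every $F\in\mathcal P_\theta$ has the same $J_F$ and $\Sigma_F$ as some finitely supported member of $\mathcal P_\theta$.*

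*(ii) Every $\nu\in\mathcal N_\theta$ is a difference of nonnegative members of $\mathcal N_\theta$. A function annihilated by $\mathcal N_\theta$, or by all finitely supported members of $\mathcal P_\theta$, belongs to $M_\theta$.*

*(iii) The set of $\theta$ at which (1) holds for all $F\in\mathcal P_\theta$ is closed in $\Theta$.*

**Proof** (i) If $0$ were not interior, then $c^\top m\ge0$ for some $c\neq0$, and $E_Fm=0$ would force $c^\top\Sigma_Fc=0$. The second claim holds because the mean of an integrable random vector lies in the convex hull of its range.

(ii) By (i), some finitely supported $\rho\ge0$ has $\rho m=-\nu_+m$. Write $\nu=(\nu_++\rho)-(\nu_-+\rho)$. Adding a finitely supported $F_0\in\mathcal P_\theta$ to both terms shows that the finitely supported members of $\mathcal P_\theta$ span $\mathcal N_\theta$. Finally, a linear functional that vanishes on the common kernel of the functionals $\nu\mapsto\nu m_j$ is a linear combination of them.

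(iii) Let $\theta^k\to\theta$ and let $F\in\mathcal P_\theta$ be finitely supported. Reweight $F$ by $1-(E_Fm)^\top(E_Fmm^\top)^{-1}m$, evaluated at $\theta^k$, and normalize. For large $k$ this gives members of $\mathcal P_{\theta^k}$ with the same support that converge to $F$. Pass to the limit in (1) and use (i). ∎

In the next proof we use the dimension theory of semialgebraic sets [5] and two classical results. *General* means outside a proper algebraic subset.

- **Bertini's theorem** [13, Theorem 3.3.1]. A general hyperplane section of an irreducible complex variety of dimension at least two is irreducible.
- **Harris's monodromy theorem** [1, Chapter III, §1]. An irreducible complex curve of degree $d$ spanning $\mathbb P^r$, $r\ge2$, meets a general hyperplane transversally in $d$ points. As the hyperplane varies, the monodromy group on these points is the full symmetric group.

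**Proof of Lemma 1** Write $\mathcal R=\mathcal R_\theta$ and $\mathcal R^0=\mathcal R\cup\{0\}$. After a linear change of coordinates, $I\in\mathcal S$. Suppose that $\det=\Delta_1\Delta_2$ on $\mathcal S$, with nonconstant real factors, which are necessarily homogeneous. We show that an affine image of $\mathcal R^0$ lies on a conic, and that this is impossible.

*Step 1. The semialgebraic set*

$$\mathcal W=\{(k,l)\in(\mathbb R^r\setminus\{0\})^2:\ k^\top Sl=0\text{ for all }S\in\mathcal S\}$$

*has dimension at least $r$.*

Suppose not, and put $N=\dim\mathcal S$. Let $K_j$ be the set of $k\ne0$ for which the space $\{l:k^\top Sl=0\text{ for all }S\in\mathcal S\}$ has dimension $j$. Then $\dim K_j\le r-1-j$ for $j\ge1$, and $K_0$ is Zariski open and nonempty. For $k\in K_j$, the space $\mathcal S_k=\{S\in\mathcal S:Sk=0\}$ has dimension $N-r+j$. Hence $\{(k,S):k\in K_j,\ S\in\mathcal S_k\}$ has dimension $N$ if $j=0$ and at most $N-1$ if $j\ge1$.

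Let $\mathcal E$ be the set of $S$ that have a nonzero null vector outside $K_0$ or have corank at least two. Project the above sets to $\mathcal S$. All nonempty fibres have dimension at least one. The fibre over a matrix of corank at least two, whose nonzero null vectors are all in $K_0$, has dimension at least two. Therefore $\dim\mathcal E\le N-2$.

The orthogonal projection $\pi(k,S)$ of $S$ onto $\mathcal S_k$ is a rational function on $K_0\times\mathcal S$, and $\det\circ\,\pi=0$. So one factor, say $\Delta_1$, vanishes on the image of $\pi$, that is, at every matrix with a null vector in $K_0$. If such a matrix also has $\Delta_2(S)=0$, then $\det(S+tI)$ has a multiple root at $t=0$. Being symmetric, $S$ then has corank at least two. Thus $\{\Delta_2=0\}\subset\mathcal E$.

On the other hand $\Delta_2(I)\ne0$. So for every $S$, the polynomial $\Delta_2(S+tI)$ in $t$ is nonconstant and divides $\det(S+tI)$, and hence it has a real root. This gives $\dim\{\Delta_2=0\}\ge N-1$, a contradiction.

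*Step 2. Reduction to a curve.*

For $(k,l)\in\mathcal W$, Lemma A.1(ii) shows that $(k^\top y)(l^\top y)$ agrees with a linear function on $\mathcal R$, and hence on $\mathcal R^0$. Let $\mathcal A$ be the space of complex affine functions on $\mathbb C^r$. Consider the pairs $(k^\top y+k_0,\ l^\top y+l_0)$ with $(k,l)\in\mathcal W$ and $k_0,l_0$ real. Their Zariski closure in $\mathcal A\times\mathcal A$ has an irreducible component $\mathcal V$ of dimension at least $r+2$.

Real pairs are dense in $\mathcal V$, so it is stable under conjugation. It is also stable under rescaling either member or adding a constant to it, because these operations form a connected group that preserves the closure. For every $(\phi,\chi)\in\mathcal V$, the product $\phi\chi$ agrees on $\mathcal R^0$ with an element of $\mathcal A$, since this is a closed condition.

By Condition 2, the Zariski closure of $\mathcal R$ has an irreducible component $Y$ that lies in no hyperplane. Restriction to $Y$ is injective on $\mathcal A$, and $\mathcal R\cap Y$ is Zariski dense in $Y$. Since $\mathbb C[Y]$ has no zero divisors, multiplication on $Y$ defines a morphism from $\mathbb P\mathcal A\times\mathbb P\mathcal A$ to a projective space. This morphism is finite, because it pulls $\mathcal O(1)$ back to the ample bundle $\mathcal O(1,1)$. It sends the image $\mathbb P\mathcal V$ of $\mathcal V$, of dimension at least $r$, into $\mathbb P\mathcal A\cong\mathbb P^r$. So $\dim\mathbb P\mathcal V=r$ and the map is onto. In other words, a general $\eta\in\mathcal A$ equals $\phi\chi$ on $Y$ and on $\mathcal R^0$, for a general $(\phi,\chi)\in\mathcal V$, and both factors are nonconstant.

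Suppose that $\dim Y\ge2$. For general $(\phi,\chi)$ and general constants $u,v$, the sets $Y\cap\{\phi=u\}$ and $Y\cap\{\chi=v\}$ are nonempty and of pure codimension one in $Y$. Their union is a general hyperplane section. By Bertini's theorem they coincide, which is absurd as $v$ varies. Hence $Y$ is a curve, of some degree $d\ge r$.

*Step 3. The curve is rational.*

Let $\tilde Y$ be the normalization of the projective closure of $Y$. General $\phi$ and $\chi$ have fixed pole divisors $D_1$ and $D_2$ on $\tilde Y$, both stable under conjugation. By symmetry we may assume that their degrees satisfy $e\ge e'\ge1$. Since constants may be added, general $\phi$ and $\chi$ have no zero at infinity. So the $d$ zeros of $\eta$ split into the $e$ zeros of $\phi$ and the $e'$ zeros of $\chi$.

By Harris's theorem, the variety of pairs consisting of a general hyperplane and $e$ of its $d$ points on $Y$ is irreducible of dimension $r$. Hence $\mathbb P\mathcal V$ dominates it. For general $\eta$, therefore, *every* splitting of the zeros into $e$ and $e'$ points comes from a factorization in $\mathcal V$ with pole divisors $D_1$ and $D_2$.

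Two splittings that differ by one exchange give a quotient $\phi/\phi'$ with a single simple pole. Thus $\tilde Y\cong\mathbb P^1$, and the isomorphism can be taken over $\mathbb R$ because $Y$ has smooth real points. Regard $D_1$ and $D_2$ as real binary forms, and write $\eta=\xi_1\cdots\xi_d/(D_1D_2)$ on $Y$, with pairwise nonproportional linear forms $\xi_i$.

*Step 4. A conic.*

If $e=1$, then $d=r=2$ and $Y$ is a nondegenerate conic. Its equation is $\phi\chi-\eta=0$, so it contains $\mathcal R^0$.

Let $e\ge2$. For $j=1,\dots,e+1$ put

$$\phi_j=D_1^{-1}\prod_{i\le e+1,\ i\ne j}\xi_i,\qquad \chi_j=D_2^{-1}\,\xi_j\prod_{i>e+1}\xi_i .$$

By Step 3 these are restrictions of elements of $\mathcal A$, and $\phi_j\chi_j=\eta$ on $\mathcal R^0$. The numerators of the $\phi_j$ form a basis of the binary forms of degree $e$. So for every such form $q$, the function $q/D_1$ is the restriction of a unique $[q]\in\mathcal A$.

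Fix $y\in\mathcal R^0$ and choose the general $\eta$ with $\eta(y)\ne0$. For each linear form $\xi$, the function $D_2^{-1}\xi\prod_{i>e+1}\xi_i$ is the restriction of an element of $\mathcal A$. The value of that element at $y$ is linear in $\xi$, so it equals $\xi(x)$ for some $x\in\mathbb C^2$. Hence

$$\phi_j(y)=\eta(y)/\xi_j(x)=c\prod_{i\le e+1,\ i\ne j}\xi_i(x),$$

with $c$ independent of $j$. By linearity, $[q](y)=c\,q(x)$ for all $q$.

Write $D_1=D'D''$ with real forms and $\deg D'=2$. Let $u_0,u_1,u_2$ be $[x_1^2D'']$, $[x_1x_2D'']$ and $[x_2^2D'']$. These real affine functions are linearly independent, their span contains $[D_1]=1$, and $u_0u_2=u_1^2$ on $\mathcal R^0$.

In both cases there is an affine map $u$ of $\mathbb R^r$ onto a plane that sends $\mathcal R^0$ into a nondegenerate conic. The connected set $u(\mathcal R)$ lies on one branch. By Lemma A.1(i), $u(0)$ is a point of the conic that is interior to the convex hull of this branch. No ellipse, parabola or hyperbola has such a point. ∎

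**Proof of Lemma 2** (i) Take a finitely supported $F_0\in\mathcal P_\theta$ and normalize $m$ so that $\Sigma_{F_0}=I$. Let $\mathcal T$ be the finite-dimensional space of triples

$$(u,v,S)=(\nu\,\partial_am,\ \nu\,\partial_bm,\ \nu\,mm^\top),\qquad \nu\in\mathcal N_\theta ,$$

and let $(u_0,v_0,I)$ be the triple of $F_0$. For nonnegative $\nu_1,\nu_2\in\mathcal N_\theta$, the homogeneous polynomial $u^\top\operatorname{adj}(S)v$ vanishes at $c_0F_0+c_1\nu_1+c_2\nu_2$ for all positive $c_i$, and hence for all real $c_i$. By Lemma A.1(ii) it vanishes on $\mathcal T$.

Put $\bar u=u-Su_0$ and $\bar v=v-Sv_0$. For small $t$,

$$\begin{aligned}0&=(u_0+tu)^\top(I+tS)^{-1}(v_0+tv)\\&=u_0^\top(I+tS)v_0+t(u_0^\top\bar v+\bar u^\top v_0)+t^2\,\bar u^\top(I+tS)^{-1}\bar v .\end{aligned}$$

Comparing powers of $t$ gives $\bar u^\top S^j\bar v=0$ on $\mathcal T$ for all $j\ge0$.

Now regard $S$, $\bar u$ and $\bar v$ as having entries in the field $\mathbb K$ of real rational functions on $\mathcal T$. The linear map $(t,u,v,S)\mapsto tI-S$ is onto $\mathcal S$. By Lemma 1 and Gauss's lemma, the characteristic polynomial of $S$ is irreducible over $\mathbb K$. So $S$ has no proper nonzero invariant subspace in $\mathbb K^r$. If $\bar v\ne0$, the vectors $S^j\bar v$ span $\mathbb K^r$, and then $\bar u=0$.

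The identity $\bar u=0$ says that $\mathcal N_\theta$ annihilates $\partial_am-(u_0^\top m)m$. By Lemma A.1(ii) this is (2) with $c=-u_0$. In the same way, $\bar v=0$ makes $b$ a multiplier direction.

(ii) By (2), $J_Fa=-\Sigma_Fc$, and so $a^\top\mathcal I_Fb=-E_F(c^\top\partial_bm)$. Apply Lemma A.1(ii). ∎

**Proof of Theorem 1** Suppose that (3) holds on a box, and let $a$ and $b$ be coordinate directions of $\theta_1$ and $\theta_2$. Put

$$\alpha_a=\partial_a\log f=(\partial_a\lambda)^\top B^{-1}m,\qquad \beta_{ab}=\partial_b\alpha_a .$$

Then $\alpha_a$ is a section and $\partial_am=(\partial_aB)B^{-1}m-\alpha_am$. By Lemma 2(ii), orthogonality on the box is equivalent to $\beta_{ab}\in M_\theta$ for all $a,b$, which is (4). Sufficiency now follows from Lemma A.1(iii).

To get (5), put $p_i=q_if(z_i,\theta)$. Then $\sum p_im(z_i,\theta)=0$ if and only if $\sum q_ih(z_i,\theta_2)=0$, and in that case $\sum p_i=\sum q_i$.

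For necessity it remains to derive (3). Let $\Omega_i$ be the set of $\theta$ at which all coordinate directions of $\theta_i$ are multiplier directions. By Lemma 2(i), $\Omega_1\cup\Omega_2=\Theta$.

The linear map $(A,c)\mapsto Am-(c^\top m)m$ is injective, as one sees by taking expectations. Near any given $\theta$ it remains injective when $z$ is restricted to a suitable finite set. The least squares solution $(A,c)$ of (2) on that set is smooth in $\theta$, and $a$ is a multiplier direction exactly when this solution satisfies (2) for all $z$. Hence the $\Omega_i$ are closed, and the union of their interiors is dense. In the analytic case the same description shows that their interiors are closed, so that $\Omega_1$ or $\Omega_2$ is the whole box $\Theta$.

Take a box in $\Omega_1$ and a point $\theta^0$ in it, and put $h(z,\theta_2)=m(z,\theta_1^0,\theta_2)$. We use the classical linearization of a Riccati equation. Along the segment $\theta_1^0+\tau(\theta_1-\theta_1^0)$, $0\le\tau\le1$, with $\theta_2$ fixed,

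$$\dot m=A_\tau m-(c_\tau^\top m)m .$$

Let $f=\exp\int_0^\tau c^\top m>0$. The derivative of $fm$ is $A_\tau fm$, so $fm=B_\tau h$, where $\dot B_\tau=A_\tau B_\tau$ and $B_0=I$. It follows that $\dot f=c_\tau^\top B_\tau h$. This gives (3) with $B=B_1$ and $\lambda=\int_0^1B_\tau^\top c_\tau\,d\tau$, both smooth in $\theta$. ∎

We record four consequences for later use, valid wherever (3) and (4) hold.

- The function $\alpha_a=c^\top m$ is determined by $m$, so $\alpha_a$ and $\beta_{ab}$ do not depend on the choice of representation (3).
- The representation can be chosen with $f(z,\theta_1^0,\theta_2)=1$, for any given $\theta^0$ in the box.
- The $\alpha_a$ are linearly independent, by $J_Fa=-\Sigma_Fc$ and Condition 1.
- For every section $k$,

$$\partial_ak+\alpha_ak\ \text{ is a section.} \tag{A.1}$$

### 6.2 Proofs for the results in Section 3

Fix coordinate directions $a$ and $b$ as above. Write $\alpha=\alpha_a$, $\beta=\beta_{ab}$ and $\kappa_j=(\partial_a^jf)/f$. Then $\kappa_0=1$, $\kappa_1=\alpha$, and $\kappa_j=(\partial_a^j\lambda)^\top B^{-1}m$ is a section for $j\geq1$. We regard elements of $M_\theta$ as linear forms in $m$.

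**Lemma A.2** *Assume Condition 1, (3) and (4). At a given $\theta$, let $j$ be the least index for which $\kappa_1,\dots,\kappa_j$ are linearly dependent, so that $2\le j\le r+1$. Then $\mathcal R_\theta\cup\{0\}$ lies in the zero set of a polynomial of degree at most $j$ whose homogeneous part of degree $j$ is $\alpha^{j-1}\beta$.*

**Proof** By (A.1) and induction, $\partial_a^i\beta$ equals $(-1)^ii!\,\alpha^i\beta$ plus a polynomial in $m$ of degree at most $i$ without constant term. Put $\gamma=\partial_b\log f$, so that $\partial_a\gamma=\beta$. Leibniz's rule gives

$$\partial_b\kappa_l=\frac{\partial_a^l(f\gamma)}{f}-\kappa_l\gamma=\sum_{i=1}^l\binom li\kappa_{l-i}\,\partial_a^{i-1}\beta . \tag{A.2}$$

This is a polynomial in $m$ of degree at most $l$ without constant term. For $l\ge2$, only the terms $i=l$ and $i=l-1$ contribute in degree $l$, and together they give $(-1)^l(l-2)!\,\alpha^{l-1}\beta$.

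Choose constants $c_i$ such that the section $k=\kappa_j-\sum_{1\le i<j}c_i\kappa_i$ vanishes at the given $\theta$. Its coefficient vector vanishes there, so $\partial_bk\in M_\theta$. Substituting (A.2) and rescaling gives the required polynomial. ∎

**Proof of Theorem 2** By Theorem 1, (c) implies (a) and (b).

*(b) implies (a).* Let $\theta$ lie in a box on which the EL factorizes, and let $F\in\mathcal P_\theta$ have finite support $\{z_i\}$. For probability weights $w$ near $F$ and $\theta'$ near $\theta$, put

$$\ell(w,\theta')=-\max_\gamma\sum w_i\log\{1+\gamma^\top m(z_i,\theta')\}.$$

This function is smooth by the implicit function theorem. For rational $w$ it equals $n^{-1}\log L_E(\theta')+\log n$ for a sample with empirical distribution $w$, so its mixed derivatives in $\theta_1$ and $\theta_2$ vanish. By continuity they also vanish at $w=F$ and $\theta'=\theta$, where the Hessian in $\theta'$ is $-\mathcal I_F$. Lemma A.1(i) and (iii) give (a).

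*Where (3) holds and the EL factorizes, all $\beta_{ab}$ vanish.* Take a sample for which $0$ is interior to the convex hull of the $m(z_i,\theta)$. Then $L_E>0$ near $\theta$, and (5) gives $\sum_i\beta_{ab}(z_i,\theta)=0$. The same is true after any $z$ is appended to the sample, so $\beta_{ab}(z,\theta)=0$.

*Under (a) and Condition 3, all $\beta_{ab}$ vanish.* On each box of Theorem 1, this follows from Lemma A.2 for a dense set of $\theta$, and then by continuity.

*If all $\beta_{ab}$ vanish on a box, then (6) holds near each of its points.* Choose the representation with $f(z,\theta_1^0,\theta_2)=1$. Then $\partial_b\log f=0$, so $f$ is free of $\theta_2$. The functions $f(\cdot,\theta_1)-1$ span a space that is contained in the span of $h(\cdot,\theta_2)$ for every $\theta_2$. Let $g$ be a basis of this space. Then $f=1+\lambda(\theta_1)^\top g$ for a new smooth $\lambda$, and $g=H(\theta_2)h$ with $H$ smooth and of full row rank. Completing $H$ locally to an invertible matrix gives (6).

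This proves that (b) implies (c), and that (a) implies (c) under Condition 3.

Finally, independence of the $\alpha_a$ shows that $\partial\lambda/\partial\theta_1^\top$ has rank $p_1$, so $\dim g\ge p_1$. By (6), the $\theta_2$ columns of $J_F$ have rank at most $r-\dim g$, so $\dim g\le r-p_2$. For $r=p$ the last assertion follows. ∎

### 6.3 Proofs for the results in Sections 4 and 5

**Proof of Theorem 3: sufficiency** Case (I) is (6). In the other two cases we show that $t$ is a multiplier direction and that $\beta=\partial_s\alpha$ is a nonzero element of $M_\theta$. Orthogonality then follows from Lemma 2(ii) and Lemma A.1(iii). Also (3) holds, by the proof of Theorem 1, so the proof of Theorem 2 excludes factorization.

In case (II), $\partial_tw=-(1+w^2)$. With $\alpha=2w$,

$$\partial_tw+\alpha w=w^2-1,\qquad \partial_t(w^2-1)+\alpha(w^2-1)=-4w .$$

Moreover $\beta=2(1+w^2)\partial_sx$ is a nonzero combination of $w$ and $w^2-1$.

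In case (III), fix $t_0$. Since the class of $2P+Q$ is free of $t$, there is a unique rational function $f$ with divisor $2P(t,s)+Q(t)-2P(t_0,s)-Q(t_0)$ that is regular and nonzero elsewhere and has $f(O)=1$. It depends smoothly on $\theta$, and $fM_{t,s}=M_{t_0,s}$. Hence $\partial_tm=Am-\alpha m$ with $\alpha=\partial_t\log f$.

The function $\alpha$ vanishes at $O$ and is regular except at $P$ and $Q$. In local coordinates $\xi$ its polar parts are

$$-\frac{2\,\partial_tP}{\xi-P}\qquad\text{and}\qquad-\frac{\partial_tQ}{\xi-Q}.$$

So $\alpha\in M_\theta$. The second polar part is free of $s$. Therefore $\beta$ vanishes at $O$ and is regular except for a pole of order at most two at $P$, and so $\beta\in M_\theta$.

The coefficient of $(\xi-P)^{-2}$ in $\beta$ is $-2\,\partial_tP\,\partial_sP$. If $\partial_sP=0$, the components of $\partial_sm$ lie in $M_\theta$. If $\partial_tP=0$, then $\alpha$ has at most one simple pole, so it is constant and hence zero. In either case one column of $J_F$ vanishes for all $F$, contrary to Condition 1. Thus $\beta\ne0$.

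**Proof of Theorem 3: necessity** We work on a box given by Theorem 1, with $t=\theta_1$ and $s=\theta_2$, and discard closed nowhere dense sets as we proceed. Where $\beta$ vanishes on an open set, the proof of Theorem 2 gives (I). So assume that $\beta\ne0$ throughout the box.

A degenerate real conic is contained in two lines. Condition 2 and the last paragraph of the proof of Lemma 1 therefore show that

$$\text{no nonzero polynomial of degree at most 2 vanishes on }\mathcal R_\theta\cup\{0\}. \tag{A.3}$$

By Lemma A.2, $\alpha$ and $\kappa=\kappa_2$ form a basis of $M_\theta$. We take $m=(\alpha,\kappa)^\top$ and use $\alpha$ and $\kappa$ as coordinates in the plane. With the section $\beta_1=\partial_t\beta+\alpha\beta$,

$$\partial_t\alpha=\kappa-\alpha^2,\qquad \partial_t\kappa=\kappa_3-\alpha\kappa,\qquad \partial_s\alpha=\beta,\qquad \partial_s\kappa=\alpha\beta+\beta_1 . \tag{A.4}$$

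By (A.2), $\partial_s\kappa_3$ equals $2\kappa\beta+\alpha\beta_1-\alpha^2\beta$ plus a section. If we write $\kappa_3=d_1\alpha+d_2\kappa$, it also equals $d_2\alpha\beta$ plus a section. Hence $\mathcal R_\theta\cup\{0\}$ lies in the zero set of

$$\Gamma_\theta=(\alpha^2-2\kappa)\beta+\alpha(d_2\beta-\beta_1)+(\text{a linear form}), \tag{A.5}$$

whose coefficients are smooth in $\theta$.

Write $\beta=b_1\alpha+b_2\kappa$, and suppose that $b_2=0$ on an open set. There $b_1\ne0$, $\beta_1=(\partial_tb_1)\alpha+b_1\kappa$, and

$$\Gamma_\theta/b_1=\alpha^3-3\alpha\kappa+(\text{a combination of }\alpha^2,\alpha,\kappa).$$

Differentiate this relation in $s$, using (A.4). We find that $-6b_1\alpha\kappa$ plus a combination of $\alpha^2,\alpha,\kappa$ vanishes on $\mathcal R_\theta$, contrary to (A.3). So we may assume that $b_2\ne0$ throughout.

The set of $\theta$ for which $\mathcal R_\theta$ lies on a conic is closed. We may thus assume that it is either the whole box or empty.

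*Case 1: every $\mathcal R_\theta$ lies on a conic.* By (A.3) the conic has a unique equation with constant term $-1$, and its coefficients are smooth in $\theta$. It is nondegenerate and shares infinitely many points with $\{\Gamma_\theta=0\}$, so its equation divides $\Gamma_\theta$. Its quadratic part is therefore proportional to $\alpha\beta$ or to $\alpha^2$. By continuity the same alternative holds on the whole box.

In the first alternative the conic is $(\alpha-u)(\beta-v)=c$, with smooth functions $u,v,c$ of $\theta$ and $c\ne0$. By (A.4), $\partial_s\beta$ is $b_2\alpha\beta$ plus a section. Differentiating in $s$ gives

$$(\beta-\partial_su)(\beta-v)+(\alpha-u)\{b_2\alpha\beta+(\text{an affine function})\}=\partial_sc$$

on $\mathcal R_\theta$, and hence on the whole hyperbola. As $\beta\to\infty$ along the hyperbola, the first term is unbounded and the second is bounded. This is impossible.

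So $\alpha^2-4\rho^2\in M_\theta$ for some smooth $\rho(\theta)>0$, the sign following from $E_F\alpha^2>0$. Put $w=\alpha/(2\rho)$. It takes infinitely many values, and $w$ and $w^2-1$ span $M_\theta$. By (A.1),

$$\partial_tw=-2\rho w^2+a_1w+a_2(w^2-1),\qquad 2w\,\partial_tw+2\rho w(w^2-1)\in M_\theta .$$

Comparing coefficients gives $a_2=\rho$ and $a_1=0$, so $\partial_tw=-\rho(1+w^2)$. Also $\partial_sw\in M_\theta$, by (4).

Thus $\varphi=\arctan w$ satisfies $\partial_t\varphi=-\rho$, and $\partial_s\varphi$ is a combination of $\cos2\varphi$ and $\sin2\varphi$. Equality of the mixed derivatives makes the constant $\partial_s\rho$ such a combination too, so $\partial_s\rho=0$. Replace $t$ by $\int\rho\,dt$. Then $x=\varphi+t$ is free of $t$, and (II) holds. Here $(c_1,c_2)\neq(0,0)$ because $\beta\ne0$.

*Case 2: no $\mathcal R_\theta$ lies on a conic.* If $\Gamma_\theta$ were reducible over $\mathbb C$, it would have a real factor of degree one. By Condition 4 this factor is nonzero on a dense subset of $\mathcal Z$, so its cofactor would vanish on $\mathcal R_\theta$. Hence the projective closure $C_\theta$ of $\{\Gamma_\theta=0\}$ is an irreducible cubic.

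In the coordinates $(\alpha,\beta)$, (A.5) reads

$$\alpha^2\beta-(2/b_2)\beta^2+\alpha\cdot(\text{a linear form})+(\text{a linear form}).$$

So the line at infinity is tangent to $C_\theta$ at a smooth point $P_\theta$, and crosses it at a second smooth point $Q_\theta$. The function $\alpha$ has simple poles at both points. The function $\beta$ has a double pole at $P_\theta$ and is regular at $Q_\theta$. The affine functions are exactly $\mathcal L(2P_\theta+Q_\theta)$.

The equations (A.4) define vector fields $X_t$ and $X_s$ on (box)$\,\times\,\mathbb C^2$ that lift $\partial_t$ and $\partial_s$ and are polynomial in $(\alpha,\kappa)$. Both are tangent to the graph of $\theta\mapsto0$ and to each graph $\theta\mapsto m(z,\theta)$. The polynomials $X_t\Gamma$ and $X_s\Gamma$ therefore vanish on the infinite set $\mathcal R_\theta$, and so they are multiples of $\Gamma_\theta$. Hence both flows preserve $\{\Gamma=0\}$.

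At $P_\theta$ and $Q_\theta$ the function $\zeta=1/\alpha$ is a local coordinate, and

$$X_t\zeta=1-\kappa/\alpha^2,\qquad X_s\zeta=-\beta/\alpha^2$$

are holomorphic in $\zeta$ and smooth in $\theta$. Thus the flows extend to the compact curves $C_\theta$. Moreover $X_s\zeta=0$ at $Q_\theta$.

Fix $\theta^0=(t_0,s_0)$, and put $C=C_{\theta^0}$, $O=0$ and $x(z)=m(z,\theta^0)$. For $\theta$ near $\theta^0$, follow $X_t$ to $(t,s_0)$ and then $X_s$ to $(t,s)$. This gives a biholomorphic, hence algebraic, isomorphism $\Phi_\theta:C\to C_\theta$. It commutes with conjugation, fixes $O$, and sends $x(z)$ to $m(z,\theta)$. So $M_\theta$ has the form stated in (III), with $P=\Phi_\theta^{-1}(P_\theta)$ and $Q=\Phi_\theta^{-1}(Q_\theta)$.

The flow of $X_s$ carries the points $Q_\theta$ into one another, so $Q$ depends only on $t$. By (3), $\Phi_{t,s}\circ\Phi_{t_0,s}^{-1}$ agrees with a projective transformation on an infinite set, and hence everywhere. It therefore preserves the class of a line section. So the class of $2P+Q$ depends only on $s$. ∎

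For the corollaries, put $\bar M_\theta=M_\theta\oplus\mathbb R$. By Condition 2, a nonzero element of $M_\theta$ takes infinitely many values, so its powers are linearly independent. Consequently,

$$k\in M_\theta\ \text{ and }\ k\bar M_\theta\subset\bar M_\theta\quad\text{imply}\quad k=0. \tag{A.6}$$

**Proof of Corollary 1** By Lemma 2(i) it suffices to show that (2) forces $a=0$. In case (i), $\partial_am$ is constant in $z$. So (2) and (A.6) give $c=0$, whence $J_Fa=0$ for all $F$, and $a=0$ by Condition 1. In case (ii), evaluate (2) at $y=x^\top\theta$, where $m=0$. This gives $\psi'(0)\,xx^\top a=0$ for all $x\in\mathcal X$. Since $\mathcal X$ spans $\mathbb R^p$ by Condition 1, $a=0$. ∎

**Proof of Corollary 2** Suppose that the blocks are globally orthogonal, and work on a box given by Theorem 1. Let $a$ and $b$ denote coordinate directions of $\theta_1$ and $\theta_2$. Let $U_\theta$ be the span of the sections $T_j-\theta_{2j}$. They are linearly independent, because a combination that vanished at $\theta$ would have its derivatives in $M_\theta$, whereas $1\notin M_\theta$. Note that (A.1) also holds for sections of $\bar M_\theta$.

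First let $\theta_2$ be the multiplier block, with associated functions $\alpha_b$. Choose $F\in\mathcal P_\theta$ with $J_F$ invertible. The coefficient vectors of the $\alpha_b$ annihilate the $\theta_1$ columns of $J_F$, by orthogonality. So do those of the $T_j-\theta_{2j}$. This annihilator has dimension $r-p_1=p_2$, so the $\alpha_b$ span $U_\theta$. If a function $k(z)$ lies in every $\bar M_\theta$, then so does $\alpha_bk$, by (A.1), and hence so does $T_1k$. Thus all powers of $T_1$ lie in $\bar M_\theta$, which is impossible.

Now let $\theta_1$ be the multiplier block, and put

$$K_\theta=\{c^\top m:\ c^\top\partial_bm\in M_\theta\text{ for all }b\}.$$

This space contains the $p_1$ independent functions $\alpha_a$, and it meets $U_\theta$ only in zero. Since $r=p$, we get $M_\theta=K_\theta\oplus U_\theta$. It follows that $\partial_b$ maps sections of $\bar M_\theta$ to sections of $\bar M_\theta$. So does $\partial_a+\alpha_a$, and hence so does their commutator, which is multiplication by $\beta_{ab}$. By (A.6), $\beta_{ab}=0$.

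Applying (A.1) to $T_1-\theta_{21}$ shows that $\alpha_aT_1$ is a section, and $\partial_b(\alpha_aT_1)=0$. Thus $T_1K_\theta\subset K_\theta$. By the Cayley–Hamilton theorem, $q(T_1)\alpha_a=0$ for some nonzero polynomial $q$. Then $\mathcal R_\theta$ is covered by the hyperplane $\{\alpha_a=0\}$ and finitely many hyperplanes on which $T_1$ is constant. This contradicts Condition 2. ∎
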